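# A Dimension-Free Feedback Bound for Global Stability of Finely Sampled Adoption-Opinion Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the adoption-diffused equilibrium of the discrete-time, two-layer adoption-opinion model of Alutto, Xu, Dabbene, Ishii and Ravazzi. We show that the hypotheses of their stability theorem for this equilibrium are never satisfied, and we replace them. If the sampling period is short and the feedback from adoption to opinions is below a threshold, the equilibrium is unique, stable, and attracts every trajectory with some adopters. This holds for heterogeneous rates on any strongly connected directed physical network. The threshold is an absolute constant, which we do not compute, times an explicit function of two quantities: the relative speed at which dissatisfied individuals reconsider, and the saturation of the communities at equilibrium. It does not involve the number of communities. Examples with three communities show that its order is optimal in the first quantity, and optimal up to a logarithm in the second. In particular, arbitrarily weak feedback can destabilize a unique adoption-diffused equilibrium.

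## I. Introduction

Policies that promote a sustainable behavior are usually designed around the adoption level at which the population is expected to settle. Such a design is meaningful only if the population does settle. This is not obvious when people abandon the behavior and later reconsider it, and when their opinions respond to the adoption they observe.

Alutto, Xu, Dabbene, Ishii and Ravazzi [1] describe these effects by coupling a compartmental process, adapted from the epidemic model in [2], with Friedkin–Johnsen opinion dynamics [3]. Their main result, [1, Theorem 2], gives an adoption-diffused equilibrium when a reproduction number exceeds one, and asserts convergence to it under three further inequalities. The extended paper [4] proposes a contraction condition instead and leaves the remaining cases open. A variant with a rank-one physical layer is considered in [5].

The difficulty is familiar from epidemiology. Global stability is known for the discrete-time networked Susceptible-Infected-Susceptible model [6], but temporary immunity destroys monotonicity and allows oscillations. For continuous-time networks with temporary immunity, Muroya, Enatsu and Kuniya [7] prove global stability under a condition that relies on births and deaths. Gatti and Como [8] prove local stability without that condition. Neither of these two models has opinion feedback.

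We first show that one of the inequalities of [1, Theorem 2] fails at every adoption-diffused equilibrium. We then prove global stability under two hypotheses: a short sampling period, and a feedback gain at most $c_0\epsilon\underline\zeta/(1+\log(1/\underline\zeta))$. Here $c_0$ is an absolute constant, $\epsilon$ measures how fast dissatisfied individuals reconsider, and $\underline\zeta$ is the least saturation of a community. No symmetry, homogeneity or monotonicity is required. Finally, we show that the linear dependence on $\epsilon$ cannot be improved, and that the dependence on $\underline\zeta$ can be improved at most by the logarithm.

The proof uses the Volterra function, as in the multigroup method of Guo, Li and Shuai [9], and a summation by parts inspired by hypocoercivity [10]. Instead of summing over communities with network-dependent weights, we show that each community contracts a time-summed entropy and then take a maximum. This is a nonlinear counterpart of the Gershgorin argument in [8], and it is the reason why the size of the network does not appear.

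Section II recalls the model. Section III states the stability results, Section IV addresses their sharpness, and Section V concludes. The proofs are in the Appendix.

### A. Notation

The vectors of ones and zeros are $\mathbf 1$ and $\mathbf 0$, and $\rho(\cdot)$ is the spectral radius. Vector inequalities, including strict ones, hold in every entry.

## II. Model Description

There are $n$ communities. Community $j$ has fractions $s_j,a_j,d_j$ of susceptible, adopting and dissatisfied individuals, which sum to one, and an opinion $x_j\in[0,1]$.

### A. Adoption dynamics

Given the physical interaction matrix $W$, and with the right-hand sides evaluated at time $t$,
$$
\begin{aligned}
a_j(t+1)&=(1-\delta_j)a_j+\beta_jx_js_j(Wa)_j,\\
d_j(t+1)&=(1-\gamma_jx_j)d_j+\theta_j(1-x_j)s_j+\delta_ja_j .
\end{aligned}\tag{1}
$$

### B. Opinion dynamics

Let $\tilde W$ be the social interaction matrix, and let $\Lambda,\Xi$ be nonnegative diagonal matrices with $\Lambda+\Xi\le I$. Then
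$$
x(t+1)=(I-\Lambda-\Xi)x^{\rm p}+\Lambda\tilde Wx(t)+\Xi Wa(t).\tag{2}
$$
The predisposition $x^{\rm p}\in[0,1]^n$ equals $x(0)$ in [1]. We keep it fixed and allow any $x(0)\in[0,1]^n$.

### C. Coupled adoption-opinion model

**Assumption 1.** $W$ and $\tilde W$ are row-stochastic and $W$ is irreducible. For all $j$, we have $\beta_j,\gamma_j,\delta_j\in(0,1]$, $\theta_j\ge0$, $\gamma_j+\theta_j<1$ and $\beta_j+\theta_j\le1$.

**Assumption 2.** $\rho(\Lambda\tilde W)<1$, and the adoption-free opinion $x^\circ:=(I-\Lambda\tilde W)^{-1}(I-\Lambda-\Xi)x^{\rm p}$ satisfies $\mathbf 0<x^\circ<\mathbf 1$.

Assumption 1 makes the state space invariant. The spectral condition follows from the stubbornness assumption of [1]. Put
$$
K=(I-\Lambda\tilde W)^{-1}\Xi,\qquad k=K\mathbf 1 .
$$
Thus $k_j$ is the largest long-run shift that adoption can cause in opinion $j$. By (2), $x(t)$ approaches the box $[x^\circ,x^\circ+k]\subseteq[0,1]^n$ uniformly over initial states.

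## III. Stability Results

### A. Adoption-diffused equilibrium

Define
$$
\sigma_j(x_j)=\frac{\gamma_jx_j}{\gamma_jx_j+\theta_j(1-x_j)},\qquad R_j(x_j)=\frac{\beta_jx_j\sigma_j(x_j)}{\delta_j}.
$$
The reproduction number of [1] is $R_0^A(x)=\rho\big(I-\mathrm{diag}(\delta)+\mathrm{diag}(\delta_jR_j(x_j))W\big)$. An equilibrium $(a^*,d^*,x^*)$ is *adoption-diffused* if $a^*>\mathbf 0$. The following existence result is known [4, Theorem 2(i)].

**Proposition 1.** Under Assumptions 1–2, if $R_0^A(x^\circ)>1$, then an adoption-diffused equilibrium exists.

The first stability hypothesis of [1, Theorem 2(ii)] reads $\beta_j\le\delta_j+\beta_jx_j(Wa^*)_j$ for all $j$. It cannot hold.

**Proposition 2.** Under Assumptions 1–2, every adoption-diffused equilibrium has a community $j$ with $\beta_j>\delta_j+\beta_j(Wa^*)_j$.

The condition in [4, Theorem 2(ii)] has the form $(\delta_{\min}/\delta_{\max})\max_jC_j\le1$, where $C_j>\beta_j/\delta_j$. The contraction argument given there needs $\max_jC_j<1$, which Proposition 2 also excludes.

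### B. Global stability

Let $r_j=\beta_j+\gamma_j+\delta_j+\theta_j$. Define the *feedback gain* and the *return ratio* by
$$
\kappa=\max_j\frac{r_j}{\delta_j}\,\frac{k_j}{x_j^\circ(1-x_j^\circ)},\qquad
\epsilon=\min_j\frac{\gamma_jx_j^\circ}{\gamma_j+\delta_j+\theta_j}.
$$
At an adoption-diffused equilibrium, the *saturation* of community $j$ is the relative depletion of its susceptibles,
$$
\zeta_j=1-\frac{s_j^*}{\sigma_j(x_j^*)}=a_j^*\Big(1+\frac{\delta_j}{\gamma_jx_j^*}\Big)\in(0,1).
$$
The second expression follows from the balance of $d_j$ in (1). Set
$$
\underline\zeta=\min_j\zeta_j,\qquad \Omega=\frac{\epsilon\,\underline\zeta}{1+\log(1/\underline\zeta)} .
$$

**Theorem 1.** There is an absolute constant $c_0>0$ with the following property. Consider (1)–(2) under Assumptions 1–2, and let $(a^*,d^*,x^*)$ be an adoption-diffused equilibrium. Suppose that
$$
r_j\le c_0\quad\text{and}\quad\beta_j\le c_0\epsilon\qquad\text{for all }j,\tag{3}
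$$
and that
$$
\kappa\le c_0\,\Omega.\tag{4}
$$
Then this is the only equilibrium with $a\ne\mathbf 0$, it is Lyapunov stable, and it attracts every trajectory with $a(0)\neq\mathbf 0$.

Multiplying all rates by a sampling period $\tau$ changes neither the equilibria nor $\kappa$, $\epsilon$ and $\underline\zeta$. Hence (3) holds for any continuous-time rates once $\tau$ is small enough. The next result removes the dependence of (4) on the equilibrium in two cases.

**Corollary 1.** Let Assumptions 1–2 and (3) hold. An adoption-diffused equilibrium with the properties in Theorem 1 exists if either

(i) $\Xi=0$ and $R_0^A(x^\circ)>1$, or

(ii) $R:=\min_jR_j(x_j^\circ)>1$ and (4) holds with $\underline\zeta$ replaced by $(1-1/R)\,\epsilon\min_j(1+\delta_j/\gamma_j)$.

The hypotheses of case (ii) do not involve $W$, so they certify convergence on all physical networks at once.

These results also bear on the constant-policy problem of [1], whose feasible set is empty by Proposition 2. A constant nudge only changes $x^{\rm p}$. The stability constraints of that problem can therefore be replaced by Assumption 2, $R_0^A(x^\circ)>1$, (3) and (4), evaluated for the nudged predisposition.

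## IV. Sharpness of the Feedback Bound

We now show that each of the factors $\epsilon$ and $\underline\zeta$ in (4) is needed, even for local stability.

**Theorem 2.** There is an absolute constant $C_0$ with the following property. For every $c_0>0$, there are three-community systems that satisfy Assumptions 1–2, $R_0^A(x^\circ)>1$ and (3), and have an unstable adoption-diffused equilibrium, in each of these regimes:

(i) $\underline\zeta=1/2$, $\epsilon$ is arbitrarily small, $\kappa\le C_0\epsilon$, and there is no other adoption-diffused equilibrium;

(ii) $\epsilon\ge1/4$, $\underline\zeta$ is arbitrarily small, and $\kappa\le C_0\underline\zeta$.

Thus, among systems that satisfy (3) and have $\underline\zeta\ge1/2$, the largest gain that guarantees global stability has exactly order $\epsilon$. In case (i), one community has weakly damped oscillations. A second amplifies them, and a third observes the second and returns the signal through the social layer.

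## V. Conclusion

We proved global stability of the adoption-diffused equilibrium under a sampling condition and a feedback bound that does not involve the number of communities. The bound has optimal order in the return ratio and, up to a logarithm, in the saturation. We have not shown that it is optimal when both are small, and we have not computed $c_0$. Whether (3) can be removed also remains open.

## Appendix A. Proofs of the Propositions and the Corollary

Adoption-diffused equilibria correspond to the solutions $a>\mathbf 0$ of
$$
a_j=R_j(x_j)\Big[1-a_j\Big(1+\frac{\delta_j}{\gamma_jx_j}\Big)\Big](Wa)_j,\qquad x=x^\circ+KWa.\tag{5}
$$

*Proof of Proposition 1.* We use monotone iteration, as in [8]. Equation (5) reads $a=\mathcal T(a)$, where
$$
\mathcal T_j(a)=\Big[1+\frac{\delta_j}{\gamma_jx_j}+\frac1{R_j(x_j)(Wa)_j}\Big]^{-1}
$$
defines an order-preserving self-map of $(0,1]^n$. The Perron vector $v>\mathbf 0$ associated with $R_0^A(x^\circ)>1$ satisfies $R_j(x_j^\circ)(Wv)_j>v_j$. Hence $\mathcal T(\eta v)\ge\eta v$ for small $\eta>0$, and the iterates increase to a fixed point. ∎

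*Proof of Proposition 2.* Choose $j$ maximizing $a_j^*$, so that $(Wa^*)_j\le a_j^*$. The first equation of (1) gives $\delta_j\le\beta_js_j^*$, and the second gives $d_j^*>0$. Therefore $\delta_j+\beta_j(Wa^*)_j\le\beta_j(s_j^*+a_j^*)<\beta_j$. ∎

*Proof of Corollary 1.* In both cases $R_0^A(x^\circ)>1$, so Proposition 1 applies. In case (i), $\kappa=0$. In case (ii), let $i$ minimize $a_i^*$. By (5), $\zeta_i\ge1-1/R$, so $a_j^*\ge a_i^*\ge(1-1/R)\epsilon$ for all $j$. Now use $\zeta_j\ge a_j^*(1+\delta_j/\gamma_j)$ and the fact that $\Omega$ increases with $\underline\zeta$. ∎

## Appendix B. Proof of Theorem 1

### 1) Conventions

Assume $c_0\le1/100$ and put $\kappa_0=c_0\Omega$. The letters $c,C$ denote positive absolute constants that do not depend on $c_0$. We work in one community and omit its index. For a sequence $F$, write $F^\pm(t)=F(t\pm1)$, $\partial F=F^+-F$ and $\tilde F=F-F^*$.

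Let $g_t=\gamma x(t)$ and $h_t=\theta(1-x(t))$, with equilibrium values $g$ and $h$. Put
$$
\sigma=\frac g{g+h},\qquad\nu=g+\delta,\qquad m=\frac{g\delta}\nu,\qquad y=(Wa)_j,\qquad f=\beta xy,
$$
and introduce the normalized variables
$$
p=\frac a{a^*},\qquad q=\frac s{s^*},\qquad u=\frac y{y^*},\qquad\chi=\frac x{x^*},\qquad v=\frac f{f^*}=u\chi .
$$
Then
$$
p^+=(1-\delta)p+\delta qv,\qquad J:=\delta a^*=f^*s^*=m\zeta,\qquad s^*=\sigma(1-\zeta).\tag{6}
$$
Moreover, $\sigma\ge\epsilon$, $g/\nu\ge\epsilon$ and $\Omega\le a^*\le\zeta$.

By (4), $k\le(1-x^\circ)/2$, so $x^*(1-x^*)\ge x^\circ(1-x^\circ)/2$. Let $e=|\tilde x|/(x^*(1-x^*))$. Then $|\chi-1|\le e$, $|g_t-g|\le ge$ and $|h_t-h|\le he$. When $x\in[x^\circ,x^\circ+k]$,
$$
e\le e_0:=\frac{k}{x^*(1-x^*)}\le\frac{2\kappa_0\delta}r\le\frac\zeta{50}.\tag{7}
$$

We use $\Phi(\upsilon)=\upsilon-1-\log\upsilon$ and $H(\upsilon)=\upsilon\log\upsilon-\upsilon+1$. For $\upsilon>0$ they satisfy
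$$
\min\{\Phi(\upsilon),H(\upsilon)\}\ge\frac{(\upsilon-1)^2}{2\max(\upsilon,1)}\ge c\min(\log^2\upsilon,1).\tag{8}
$$

### 2) Persistence

**Lemma 1.** There is $L\ge1$ with $L\Omega\le C\underline\zeta$ such that every trajectory with $a(0)\ne\mathbf 0$ eventually satisfies $\min_jp_j\ge\exp(-L)$. The entrance time is bounded on compact subsets of $\{a>\mathbf 0\}$.

*Proof.* By (7), $e\le\zeta/40$ after a time that is independent of the initial state. From then on, $g_t/(g_t+h_t)\ge\sigma':=\sigma(1-\zeta/20)$ and $g_t\ge g/2$. Since $s\le1-d$, the quantity $U=\sigma'-(1-d)\le\sigma$ satisfies
$$
U^+\le(1-g_t-h_t)U+\delta a .
$$
Iterate this over $i_0=\lceil(2/g)\log(10/\zeta)\rceil$ steps, using $a(t-i)\le(1-\delta)^{-i}a(t)$. As $s=\sigma'-U-a$, we obtain
$$
s(t)\ge\sigma(1-3\zeta/20)-(1-\delta)^{-i_0}a(t).
$$

Let $L=\log(10/\epsilon)+2\max_j\delta_j(i_{0,j}+1)$. Since $\delta/g\le1/\epsilon$, we have $L\Omega\le C\underline\zeta$. If $p(t+1)\le\exp(-L)$, then $(1-\delta)^{-i_0}a(t)\le a^*\epsilon/10\le\sigma\zeta/10$. In that case $s(t)\ge\sigma(1-\zeta/4)$, and so $q\chi\ge1+\zeta/2$. By (6), for all $t$ beyond a uniform time,
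$$
p^+\ge\min\{\exp(-L),\ (1-\delta)p+\delta(1+\zeta/2)u\}.
$$
Here $u$ is a convex combination of the values $p_l$ of the neighbors. By irreducibility all $p_j$ become positive. Their minimum then grows geometrically until it reaches $\exp(-L)$, and it stays at or above that level. Uniformity follows from $p^+\ge(1-\delta)p$. ∎

It now suffices to prove the following claim: *the equilibrium is the only trajectory defined for all $t\in\mathbb Z$ with $\min_jp_j\ge\exp(-L)$.* Indeed, the $\omega$-limit set of any compact subset of $\{a>\mathbf 0\}$ is a union of such trajectories. The equilibrium then attracts these compact sets uniformly. Together with continuity and Lemma 1, this gives stability, attraction and uniqueness.

### 3) Identities along a complete trajectory

Fix such a trajectory. Then (7) holds at all times. The variables $a,d,s$ are bounded away from zero, since $d^+\ge\delta a$ and $s^+\ge g_td$. From $s^+\le(1-g_t-h_t)s+g_t$ we get $s\le\sigma(1+3e_0)$, and hence
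$$
s\le2\sigma,\qquad\tilde s\le2\zeta.\tag{9}
$$

Call a sequence $\mathcal R_T$ *negligible* if it is bounded and, in case the trajectory converges to the equilibrium as $t\to\pm\infty$, tends to zero. Write $F\preceq G$ if
$$
\sum_{|t|\le T}F(t)\le\sum_{|t|\le T}G(t)+\mathcal R_T
$$
with $\mathcal R_T$ negligible. Write $F\simeq G$ if this holds in both directions. Every sequence below satisfies $F^+\simeq F$.

Define the average $\bar F(t)=\nu\sum_{i\ge0}(1-\nu)^iF(t-1-i)$. Since $\bar F^+=(1-\nu)\bar F+\nu F$,
$$
\varphi(\bar F)\preceq\varphi(F)\qquad\text{for convex }\varphi.\tag{10}
$$

Put $z=1-s$, $X=\bar z-z^*$ and $E=(g_t-g)d-(h_t-h)s$. By (9), $|E|\le3ge$ and $-X\le2\zeta$. The equation for $d$ reads $d^+=(1-\nu)d+\delta z+hs-E$. Hence
$$
\nu d=\delta\bar z+h\bar s-\bar E,\qquad
\nu\tilde d=(\delta-h)X-\bar E,\qquad
\nu\tilde a=\partial X+\frac g\sigma X+\bar E.\tag{11}
$$
The last identity uses $\tilde a=-\tilde s-\tilde d$ and $\partial X=-\nu(\tilde s+X)$.

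Next let $w=\delta^{-1}\log(p^+/p)\ge-2$ and $D=w-\log(qv/p)$. We have
$$
\Phi(qv)\simeq\Phi(p)+D,\qquad D\ge\tfrac18\min(w^2,|w|).\tag{12}
$$
The first relation holds because $\Phi(qv)-\Phi(p)-D=\delta^{-1}\partial\Phi(p)$. For the second, write $Z=qv/p=1+(\exp(\delta w)-1)/\delta$. As a function of $w$, $D$ vanishes at $0$ and has derivative $(1-\delta)(1-1/Z)$. If $w\ge0$, then $Z\ge1+w$ and $D'\ge w/(2+2w)$. If $w\le0$, then $Z\le1+w/2$ and $D'\le w/4$. Integration gives the bound.

The dissipation in our entropy inequality will be
$$
Q=JD+mX^2/\sigma^2 .
$$

### 4) The dissipation controls the adoption error

**Lemma 2.** $\ m(\tilde a^2+\tilde s^2)+\Omega J\Phi(p)\preceq C(Q+me^2)$.

*Proof.* Let $Y=|X|/\sigma+|\bar E|/g$. By (10), $mY^2\preceq C(Q+me^2)$. Multiply the last identity in (11) by a sequence $F$ and sum by parts:
$$
\tilde aF\preceq-X^+\partial F/\nu+(g/\nu)Y|F|.\tag{13}
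$$

First take $F=\tilde a$, and use (12) in two cases.

- If $w\le1$, then $|\partial a|\le2\delta a|w|\le4\delta|\tilde a|+8\delta a^*\sqrt D$.
- If $w>1$, then $0<\partial a\le\delta w\le8\delta D$, while $-X^+\le2\zeta$.

In both cases $-X^+\partial a/\nu\le\tilde a^2/4+C(X^+)^2+C\zeta D$. Thus (13) gives $\tilde a^2\preceq C(Y^2+\zeta D)$. Also $|\tilde s|\le|\tilde a|+Y$, by (11) and $|\delta-h|/\nu\le1/\sigma$. Since $m\zeta=J$, the bounds on $\tilde a$ and $\tilde s$ follow.

Now take $F=\ell:=\log p\ge-L$. We have $\Phi(p)\le(p-1)\ell$ and $\ell^2\le2L(p-1)\ell$. Since $g/\nu=a^*/\zeta$,
$$
(g/\nu)Y|\ell|\le\tfrac12\tilde a\ell+a^*LY^2/\zeta^2 .
$$
By (12) and $|X|\le1$, we also have $|X^+\partial\ell|/\nu\le|X^+w|\le(X^+)^2+8D$. Therefore
$$
a^*\Phi(p)\preceq2X^2+16D+2a^*LY^2/\zeta^2 .
$$
Multiply by $\delta\Omega$, and use $\delta\Omega\le J\le m$ and $J\Omega L/\zeta^2=m\Omega L/\zeta\le Cm$. ∎

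### 5) An entropy inequality for one community

Put $\phi=1/q-1$ and $\hat\phi=\min(|\phi|,1)$. Let $N=1/q$ if $q\le1/2$ and $N=0$ otherwise, so that $|\phi|\le\hat\phi+N$. Define the increasing function $\psi$ by $\psi(\omega)=\log\omega$ for $\omega\le1$ and $\psi(\omega)=\omega-1$ for $\omega\ge1$.

**Lemma 3.** For all $s\in(0,1]$ and $\omega>0$,
$$
M:=\omega\phi+\log q-(z-z^*\omega)\psi(\omega)\ge c\,\big[z^*(\omega-1)^2+\hat\phi^2+\omega N\big].
$$

*Proof.* For $\omega\ge1$, the relation $z-z^*=s\phi$ gives
$$
M=\Phi(1/q)+z\phi(\omega-1)+z^*(\omega-1)^2 .
$$
If $\phi<0$, then $z<z^*$ and $\Phi(1/q)\ge\phi^2/2$, so $M\ge\phi^2/6+z^*(\omega-1)^2/4$. If $\phi\ge0$, all terms are nonnegative and $\Phi(1/q)\ge\frac14\min(\phi^2,\phi)$. If moreover $q\le1/2$, then $z\ge1/2$ and $M\ge\omega\phi/4\ge\omega N/8$.

For $\omega\le1$, expansion gives
$$
M=z\,\Phi(\omega/q)+z^*H(\omega)+s^*H(q).
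$$
By (8), the middle term is at least $z^*(\omega-1)^2/2$. The bound $M\ge c\hat\phi^2$ also follows from (8):

- If $s^*\ge1/4$, use the last term.
- If $s^*<1/4$ and $s>1/2$, the last term is at least $1/32$.
- Otherwise $z,z^*\ge1/2$, and the first two terms bound $c\min(\log^2q,1)$, because $\log q=\log\omega-\log(\omega/q)$.

Finally, if $q\le1/2$, then $z\ge1/2$, $\hat\phi=1$ and $\omega/q\le2\Phi(\omega/q)+2\log2$. Hence $\omega N\le CM$. ∎

**Lemma 4.** If $c_0$ is small enough, then
$$
J\Phi(p)+cQ\preceq J\Phi(v)+4s^*\tilde f^2+Cm(r/\delta)^2e^2 .
$$

*Proof. Step 1: the susceptible balance.* Let $\pi=f+h_t\le r$ and $G=g_td$. Then $s^+=(1-\pi)s+G$ and $G^*=\pi^*s^*=J+hs^*$. The inequality $\log\upsilon\le\upsilon-1$ gives
$$
\frac{G}{s^+}-\pi^*\le-(1-\pi^*)\log\frac{(1-\pi)s}{(1-\pi^*)s^+}
\simeq-(1-\pi^*)\log\frac{1-\pi}{1-\pi^*}\le\tilde\pi+2\tilde\pi^2 .
$$
Multiply by $s^*$ and subtract $G\simeq\pi s$ to get $G\phi^+\preceq-\pi\tilde s+2s^*\tilde\pi^2$. Now
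$$
-f\tilde s=J[\Phi(v)-\Phi(qv)-\log q],\qquad -h\tilde s=-hs^*[\Phi(q)+\log q].
$$
Using (12), we obtain
$$
J\Phi(p)+JD+hs^*\Phi(q)+G\phi^++G^*\log q\preceq J\Phi(v)+4s^*\tilde f^2+4h^2s^*e^2+he|\tilde s|.\tag{14}
$$

*Step 2: the return flow.* Put $\omega=\bar z/z^*$. By (11), $G=G_1\omega+G_2\bar q+G_3$, where
$$
G_1=mz^*,\qquad G_2=ghs^*/\nu,\qquad G_3=(g_t-g)d-g\bar E/\nu .
$$
Here $G_1+G_2=G^*$, $|G_3|\le4ge_0$ and $G_3^2\preceq Cg^2e^2$.

For the $G_2$ term, use $\bar q/q^+\ge1+\log\bar q-\log q^+$ and (10). They give
$$
-\Phi(q)\preceq\bar q\phi^++\log q .
$$
What remains of $hs^*\Phi(q)$ is, by (8) and (9),
$$
(hs^*-G_2)\Phi(q)=\frac{\delta h}\nu s^*\Phi(q)\ge\frac{m(1-\sigma)}{4\sigma^2}\,\tilde s^2 .
$$

For the $G_1$ term, write $G_1\omega\phi^+\simeq G_1\omega^+\phi-m(X^+-X^-)\phi$ and apply Lemma 3 with $\omega^+$ in place of $\omega$. Since $\psi$ is increasing,
$$
(z-z^*\omega^+)\psi(\omega^+)=\frac{(1-\nu)z^*}\nu\,\psi(\omega^+)\,\partial\omega\ge\frac{(1-\nu)z^*}\nu\int_\omega^{\omega^+}\psi\ \simeq0 .
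$$
If $q(t)\le1/2$, then $s^+\ge s-r$ implies $z(t-i)\ge1/4$ for $0\le i\le1/(4r)$. Hence $\bar z^+\ge\nu/(32r)$, and so $G_1\omega^+N\ge g\delta N/(32r)$.

Substituting these bounds in (14) gives
$$
J\Phi(p)+c\Big[JD+\frac{m(1-\sigma)}{\sigma^2}\tilde s^2+mX^2+mz^*\hat\phi^2+\frac{g\delta}rN\Big]\preceq J\Phi(v)+4s^*\tilde f^2+\mathrm{Err},\tag{15}
$$
where
$$
\mathrm{Err}=m|X^+-X^-||\phi|+|G_3^-||\phi|+he|\tilde s|+4h^2s^*e^2 .
$$

*Step 3: absorbing the errors.* Let $S$ denote the bracket in (15), and put
$$
S'=Q+m\tilde s^2/\sigma^2+m\hat\phi^2+g\delta N/r .
$$
Since $X^2\preceq\tilde s^2$ and $1+(1-\sigma)/\sigma^2\ge3/(4\sigma^2)$, we have $Q\preceq CS$. Lemma 2 then bounds $m\tilde s^2$. Distinguishing $z^*\ge1/2$ from $s^*\ge1/2$ gives $\hat\phi^2\le2z^*\hat\phi^2+16\tilde s^2$. Consequently
$$
S'\preceq C(S+me^2).
$$

Because $|\partial X|\le\nu\min(1,|\tilde s|+|X|)$ and $m\nu=g\delta$, the first term of Err is $\preceq CrS'$. By (7), $|G_3^-|N\le8\kappa_0g\delta N/r$. Also $he|\tilde s|\le ge|\tilde s|/\sigma$ and $h^2s^*\le g\le g^2/m$. Apply Young's inequality to $|G_3^-|\hat\phi$ and $ge|\tilde s|/\sigma$. For any $\vartheta\in(0,1)$ this yields
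$$
\mathrm{Err}\preceq(\vartheta+Cc_0)S'+C\vartheta^{-1}(g^2/m)e^2 .
$$
Choose the absolute constant $\vartheta$, and then $c_0$, small enough to absorb the first term in (15). Since $Q\le S'$ and $g^2/m\le m(r/\delta)^2$, the lemma follows. ∎

### 6) Closing the loop

We have $\Phi(v)=\Phi(u)+\Phi(\chi)+(u-1)(\chi-1)$. By (8), $(u-1)^2\le4\Phi(u)$ for $u\le2$, and $u-1\le4\Phi(u)$ for $u\ge2$. Since $e\le2\kappa_0$, it follows that
$$
\Phi(v)\le(1+8\kappa_0)\Phi(u)+2e^2/\kappa_0 .
$$
From $\tilde f=\beta x^*(\chi\tilde y+(\chi-1)y^*)$ we get
$$
4s^*\tilde f^2/J\le\eta\,\tilde y^2/y^*+8e^2,\qquad\eta:=32\max_j\beta_j\le32c_0\epsilon .
$$

Combine Lemmas 2 and 4 and divide by $J$, noting that $\epsilon/a^*\le m/J\le1/\kappa_0$. For an absolute constant $c_1\in(0,1]$,
$$
(1+c_1\Omega)\Phi(p)+c_1\epsilon\frac{\tilde a^2}{a^*}\preceq(1+8\kappa_0)\Big[\Phi(u)+\eta\frac{\tilde y^2}{y^*}\Big]+\frac C{\kappa_0}\Big(\frac r\delta\Big)^2e^2.\tag{16}
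$$

Restore the indices and define
$$
V_j=\Phi(p_j)+\eta\,\tilde a_j^2/a_j^*,\qquad\mathcal E_T=\max_j\sum_{|t|\le T}V_j(t).
$$
If $64c_0\le c_1$, the left side of (16) is at least $(1+c_1\Omega)V_j$. By Jensen's inequality, the bracket on the right is at most the convex combination $\sum_l(W_{jl}a_l^*/y_j^*)V_l$.

For the last term of (16), equation (2) gives
$$
\tilde x(t)=\sum_{i\ge0}(\Lambda\tilde W)^i\,\Xi W\tilde a(t-1-i).
$$
The coefficients in row $j$ are nonnegative, decay geometrically and sum to $k_j$. Also $\tilde a_l^2\le2\Phi(p_l)$ by (8). The Cauchy–Schwarz inequality therefore gives
$$
\sum_{|t|\le T}e_j^2\le2e_{0,j}^2\,\mathcal E_T+\mathcal R_T .
$$
The remainder is negligible by dominated convergence, because a delay of $i$ steps creates at most $2i$ boundary terms.

Sum (16), use (7), and maximize over $j$. We obtain
$$
(1+c_1\Omega)\,\mathcal E_T\le(1+Cc_0\Omega)\,\mathcal E_T+\mathcal R_T .
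$$
Fix $c_0$ so small that also $Cc_0<c_1$. Then $\mathcal E_T$ is bounded, so $a(t)\to a^*$ as $t\to\pm\infty$. The formula for $\tilde x$ gives $x(t)\to x^*$. The uniformly contracting recursion $d^+=(1-g_t-h_t)d+(\delta-h_t)a+h_t$ gives $d(t)\to d^*$.

Hence $\mathcal R_T\to0$. Since $\mathcal E_T$ is nonnegative and nondecreasing, it vanishes identically. Thus $a\equiv a^*$, and then $x\equiv x^*$ and $d\equiv d^*$. This proves the claim, and with it Theorem 1. ∎

## Appendix C. Proof of Theorem 2

*Construction.* The notation here is independent of Appendix B. Take $0<f\le g\le1$ and small $\xi,\tau,\iota>0$. Let $\theta=\mathbf 0$, $\Lambda=\mathrm{diag}(\frac12,0,0)$, $\Xi=\mathrm{diag}(0,0,\xi)$, and
$$
W=\begin{pmatrix}1-\iota&0&\iota\\1&0&0\\0&\frac12&\frac12\end{pmatrix},\qquad
\tilde W=\begin{pmatrix}0&0&1\\1&0&0\\0&1&0\end{pmatrix},\qquad
x^{\rm p}=\Big(\frac12,\frac12,\frac{1/2-\xi/3}{1-\xi}\Big).
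$$
Put $(f_j)=(f,1,1)$, $(g_j)=(g,1,1)$, $a_j^*=(1+1/f_j+1/g_j)^{-1}$, and
$$
\delta_j=\tau,\qquad\gamma_j=2\tau g_j,\qquad\beta_j=2\tau f_j/(Wa^*)_j .
$$
Then $a^*$, together with $d_j^*=a_j^*/g_j$ and $x^*=\mathbf 1/2$, is an equilibrium.

We have $k=(\xi/2,0,\xi)$ and $x^\circ=x^*-k/3$, while $r_1/\delta_1$ and $r_3/\delta_3$ are at most $9$. Hence $\kappa\le C\xi$ and $g/4\le\epsilon\le g$. The saturations are $\zeta_1=f(1+g)/(g+f(1+g))$ and $\zeta_2=\zeta_3=2/3$. Since $R_3(x_3^\circ)W_{33}=3/2-\xi>1$, we have $R_0^A(x^\circ)>1$. Condition (3) holds for small $\tau$, uniformly in $\iota$.

*Instability.* Set $\iota=0$ and seek solutions of the linearization proportional to $(1+\tau w)^t$, with $w\in\mathbb C$. The relative perturbations $p_j,u_j,\chi_j$ of $a_j,(Wa)_j,x_j$ satisfy
$$
\Big(w+1+f_j+\frac{f_j}{w+g_j}\Big)p_j=u_j+\Big(1+\frac{f_j}{w+g_j}\Big)\chi_j,
$$
with $u_1=u_2=p_1$, $u_3=(p_2+p_3)/2$, and
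$$
\chi_2=0,\qquad(1+\tau w)\chi_3=\tfrac23\xi u_3,\qquad(1+\tau w)\chi_1=\tfrac12\chi_3 .
$$
At $w=\xi=0$, the equations for $j=2,3$ give $u_3=p_1/5$. Hence $\chi_1=\xi\mathcal H(w)p_1$, where $\mathcal H$ is analytic near zero and $\mathcal H(w)=\frac1{15}+O(|w|+\xi)$, uniformly for $\tau\le1$. The equation for $j=1$ becomes
$$
(w+f)(w+g)+f=\xi\,\mathcal H(w)\,(w+g+f).\tag{17}
$$

For (i), take $g$ small, $f=g/(1+g)$ and $\xi=45g$, so that $\underline\zeta=1/2$. With $w=\sqrt g\,\omega$ and $|\omega|\le2$, equation (17) reads
$$
\omega^2-\sqrt g\,\omega+1=O(g).
$$
By Rouché's theorem it has a root $\omega=\mathrm i+\sqrt g/2+O(g)$.

For (ii), take $g=1$, $f$ small and $\xi=45f$, so that $\underline\zeta=2f/(1+2f)$. With $w=f\omega$ and $|\omega|\le2$, equation (17) reads $\omega+2=3+O(f)$. It has a root $\omega=1+O(f)$.

In both cases $\operatorname{Re}w>0$, so the Jacobian has an eigenvalue $1+\tau w$ outside the unit disk. This persists for small $\iota>0$, for which $W$ is irreducible.

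*Uniqueness in case (i).* Let $\iota=0$ and consider any equilibrium with $a>\mathbf 0$. Put $y=(a_2+a_3)/2$. The opinions $x_1,x_3$ are within $\xi$ of $1/2$ and are affine in $y$, with slopes at most $\xi$. By (5),
$$
a_1=\Big(1-\frac1{4x_1}\Big)\frac{2gx_1}{1+2gx_1},\qquad
a_2=\Big(2+\frac{a_1^*}{a_1}\Big)^{-1},\qquad
a_3=\Big(1+\frac1{2x_3}+\frac1{6x_3y}\Big)^{-1}.
$$
Thus $a_2=1/3+O(\xi)$ and $y\ge1/7$. On $[1/7,1]$, the resulting map $y\mapsto(a_2+a_3)/2$ has derivative $\frac32(1+6y)^{-2}+O(\xi)<1$. The equilibrium is therefore unique and nondegenerate.

For small $\iota>0$, the inequality $(Wa)_1\ge(1-\iota)a_1$ forces $s_1\le2/3$ at every adoption-diffused equilibrium, and hence $a_1\ge g/4$. As $\iota\to0$, such equilibria can therefore accumulate only at the one above. The implicit function theorem gives uniqueness for small $\iota$. ∎
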